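# The Optimal Number of Communication Rounds for Federated Matrix Factorization under Blockwise Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated matrix factorization (FedMF) couples a shared constrained factor with one private constrained factor per client. For their FedMAvg algorithm, Wang and Chang bounded the stationarity gap by a vanishing term plus a floor of order $\zeta^2/m$, where $\zeta$ measures heterogeneity and $m$ clients upload per round. We determine, up to constants, the optimal number of rounds under their hypotheses. A new algorithm, FedMTree, has no floor. Its gap after $S$ rounds is $O(1/S+(mS)^{-2/3})$, however many clients there are. Rates of this order normally require a jointly Lipschitz gradient, which we do not assume. We also prove a matching lower bound for randomized protocols with unrestricted messages. The optimal complexity depends on the thickness of the constraint sets and contains a logarithm of the heterogeneity. Neither effect occurs with a single block of variables.

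## I. Introduction

Matrix factorization (MF) approximates a data matrix $X$ by a product $WH$ of constrained factors, and it underlies many clustering and recommendation methods. In the federated version, the columns of $X$ are spread over $P$ clients. The factor $W$ is shared, while client $p$ keeps its own block $H_p$ of $H$. The uplink is the bottleneck, so only $m$ clients report to the server in each round.

Wang and Chang [1] studied this problem under *partial client communication* (PCC), in which all clients compute but only $m$ upload. They assume that each partial gradient is Lipschitz in its own block. Their main theorem [1, Theorem 1] bounds the averaged stationarity gap of FedMAvg by $O(1/S)$ plus a constant that is at least $96\zeta^2/m$. This paper asks for the best guarantee that any algorithm can give under the same hypotheses.

### A. Related Works

For the least-squares loss, the second algorithm of [1], FedMGS, has no floor, but its bound carries a factor $P/m$. Later FedMF work treats differential privacy [2] and sparse orthogonal factors [3].

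The same two-block structure arises in partial model personalization [4], [5]. Those analyses allow stochastic gradients and idle clients. However, they are unconstrained, and they assume *cross-smoothness*: each partial gradient is also Lipschitz in the other block. The sampling term of FedAvg-P in [5] decays as $(mS)^{-1/2}$. Scaffold-P [5] removes the heterogeneity bound but keeps cross-smoothness.

With one block, recursive variance reduction [6], [7] gives the factor $\sqrt P$ and the exponent $2/3$. Federated versions appear in [8], [9]. Lower bounds build on the hidden chains of [10], [11]. The construction closest to ours is that of Peng, Tang and Jia [12], who proved that $\sqrt P$ is necessary for individually smooth finite sums. The upper bounds in [6]–[9] need Lipschitz control of gradient differences in all moving variables, which the hypotheses of [1] do not provide.

We use the following known ideas.

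- The alternating projected steps are those of PALM [13].
- The estimator is a nested, binary-tree estimator as in [14], [15].
- That separate smoothness gives joint smoothness up to a logarithm goes back to Bernstein; see [16]. The classical example is $xy\log(x^2+y^2)$.
- Smooth gates and bounded radial maps come from [10]. Spreading each hidden direction weakly over all components comes from [12].

### B. Contributions

Let $L$ be the blockwise Lipschitz constant, $\Delta$ the initial objective gap, $\varepsilon^2$ the target stationarity gap, and $r$ the thickness of the constraint sets (Section II-B). Define

$$
b=\min\Big\{P,\frac{\zeta^2}{\varepsilon^2}\Big\},\qquad
\Gamma=\log_2\frac{2\zeta}{\sqrt b\,\varepsilon}+\frac{\zeta}{Lr}\ \ge 1,
$$

$$
S_\star=\frac bm+\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\min\{b,\ \Gamma\sqrt b\}}{m}\Big). \tag{1}
$$

1. We show that the hypotheses of [1] force a dimension-free, log-Lipschitz form of cross-smoothness that holds up to the boundary (Lemma 1).
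2. We show that FedMTree needs $O(S_\star)$ rounds (Theorem 1). This removes the floor of [1, Theorem 1]. It also replaces the factor $P/m$ of FedMGS by $1+\min\{b,\Gamma\sqrt b\}/m$, for general losses.
3. We show that every protocol needs $\Omega(S_\star)$ rounds (Theorem 2). In particular, both terms of $\Gamma$ are necessary.

**Synopsis:** Section II sets up the model. Section III gives the algorithm and its guarantee, Section IV gives the lower bound, and Section V concludes. The main proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$, and $\log_2^+=\max\{0,\log_2\}$. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants in all formal statements and proofs.

## II. Federated MF and Its Communication Model

### A. FedMF Model

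Let $P\ge2$, and let the weights $\omega_p>0$ sum to one. The problem is

$$
\min_{W\in\mathcal W,\ H_p\in\mathcal H_p}\ F(W,H)=\sum_{p=1}^P\omega_pF_p(W,H_p), \tag{2}
$$

where $F_p$ is the regularized loss of client $p$. We take gradients along the affine hulls of the constraint sets. This changes no projected step and increases none of the constants below.

**Assumption 1.** The sets $\mathcal W$ and $\mathcal H_p$ are closed and convex. The feasible starting point satisfies $F(W^0,H^0)-\inf F\le\Delta$, with the infimum taken over the feasible set.

**Assumption 2.** Each $F_p$ is continuously differentiable. On the feasible set, $\nabla_WF_p(\cdot,H_p)$ and $\nabla_{H_p}F_p(W,\cdot)$ are $L$-Lipschitz.

**Assumption 3.** For all $p$ and all feasible points, $\|\nabla_WF_p(W,H_p)-\nabla_WF(W,H)\|\le\zeta$.

These all hold in the setting of [1, Theorem 1], where the same constant $\zeta$ is obtained from compactness. We do not need compactness, nor the gradient bound used there.

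For $d>0$, define the stationarity gap

$$
G_d(W,H)=d^2\Big\|W-\Pi_{\mathcal W}\Big(W-\frac{\nabla_WF}d\Big)\Big\|^2+d^2\sum_p\omega_p\Big\|H_p-\Pi_{\mathcal H_p}\Big(H_p-\frac{\nabla_{H_p}F_p}d\Big)\Big\|^2,
$$

and write $G=G_L$. We use the following fact [17, Theorem 10.9]: for a closed convex $\mathcal C$, a point $x\in\mathcal C$ and any $g$,

$$
d\mapsto d\,\|x-\Pi_{\mathcal C}(x-g/d)\|\quad\text{is nondecreasing.} \tag{3}
$$

Thus $G$ dominates the sum of the two gaps in [1] once $L$ is taken at least as large as the step parameters used there.

### B. Thickness of the Constraints

**Definition.** Let $r>0$ and $\kappa\ge1$. A closed convex set $\mathcal C$ is *$(r,\kappa)$-thick* if, for every $x\in\mathcal C$, every unit vector $v$ parallel to its affine hull can be written as

$$
v=v_+-v_-,\qquad \|v_\pm\|\le\kappa,\qquad x+rv_\pm\in\mathcal C .
$$

The value $r=\infty$ means that this holds for all finite $r$.

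Thickness is preserved when $r$ decreases. The following sets are thick.

- Suppose $\mathcal C$ contains a ball of its affine hull with center $x_0$ and radius $r$, and lies within distance $\bar r$ of $x_0$. Then it is $(r,1+\bar r/r)$-thick: take $v_-=(x_0-x)/r$.
- An interval of length at least $2r$ is $(r,1)$-thick, since one of $x\pm r$ lies in it.
- A product of $(r,\kappa)$-thick sets is $(r,\kappa)$-thick: decompose the direction of each block of $v$ and multiply by the norm of that block.

Hence *every* compact convex set is thick for some $(r,\kappa)$, and thickness adds no hypothesis to [1]. Balls of radius $r$ have $\kappa=2$. Boxes have $\kappa=1$. Orthants and whole spaces have $(r,\kappa)=(\infty,1)$.

### C. Protocols

A round of a *PCC protocol* has three steps.

1. The server broadcasts a message.
2. Every client evaluates $F_p$ and its gradient at up to $Q$ adaptively chosen points.
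3. At most $m$ clients upload a message.

Messages are arbitrary measurable functions of what the sender has seen, and all parties share a random seed. The uploading clients may be selected by any rule, even one that knows the instance. The number $Q$ is any finite number that does not depend on the dimension. At the end, the server outputs $W\in\mathcal W$ and client $p$ outputs $H_p\in\mathcal H_p$.

## III. Federated MF by Tree-Structured Gradient Sharing

### A. FedMTree Algorithm

Let all constraint sets be $(r,\kappa)$-thick. Variance reduction requires that $\nabla_WF_p$ change little when $H_p$ does. Assumption 2 does not state this, but it follows from the assumptions taken together.

**Lemma 1.** Under Assumptions 1–3, for all feasible $W,H_p,H_p'$ and all $t_0>0$,

$$
\|\nabla_WF_p(W,H_p')-\nabla_WF_p(W,H_p)\|\le L\,\mu(t_0)\max\{\|H_p'-H_p\|,\ t_0\},
$$

where

$$
\mu(t_0)=\kappa^2\Big(42+6\log_2^+\frac{\zeta}{Lt_0}+\frac{32\zeta}{Lr}\Big).
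$$

**Proof:** See Appendix A.

The modulus $\mu$ worsens at short distances. An estimator that compares only consecutive iterates would pay for the shortest scale. We therefore compare iterates at all dyadic lags, so that the longest lag determines the cost. Set

$$
\delta=\frac\varepsilon8,\quad J=\Big\lceil\frac{L\Delta}{\delta^2}\Big\rceil,\quad B=\min\Big\{P,\Big\lceil\frac{\zeta^2}{\delta^2}\Big\rceil\Big\},\quad n=\Big\lfloor\log_2^+\frac{\sqrt b}{\kappa^3\Gamma}\Big\rfloor,
$$

$$
\mu_i=\mu(2^i\delta/L),\qquad a_i=\big\lceil4^{i+1}\mu_i^2(n-i)^2\big\rceil\qquad(0\le i<n).
$$

As in [1], clients are sampled independently with probabilities $\omega_p$.

> **Algorithm 1 (FedMTree).** For $k=0,\dots,J-1$:
>
> **Client side.** On receiving $W^k$, each client computes
> $$H_p^{k+1}=\Pi_{\mathcal H_p}\big(H_p^k-\nabla_{H_p}F_p(W^k,H_p^k)/L\big),\qquad g_p^k=\nabla_WF_p(W^k,H_p^{k+1}).$$
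>
> **Server side.** Collect uploads, $m$ per round, to form $g^k$.
>
> - If $2^n$ divides $k$, let $g^k=\sum_p\omega_pg_p^k$ when $B=P$. When $B<P$, let $g^k$ be the mean of $g_p^k$ over $B$ sampled clients.
> - Otherwise, let $2^i$ be the largest power of two dividing $k$. Call $i$ the *level* of $k$ and $k'=k-2^i$ its *parent*. Let $g^k$ be $g^{k'}$ plus the mean of $g_p^k-g_p^{k'}$ over $a_i$ sampled clients.
>
> Set $W^{k+1}=\Pi_{\mathcal W}\big(W^k-g^k/(2L)\big)$.

Each upload is one matrix of the size of $W$, as in FedMAvg. A client stores at most $n+1$ earlier gradients.

### B. Convergence Analysis of FedMTree

**Theorem 1.** Let Assumptions 1–3 hold with $(r,\kappa)$-thick sets, and let $0<\varepsilon\le\min\{\zeta,\sqrt{L\Delta}\}$. For every $m\ge1$, FedMTree satisfies

$$
\frac1J\sum_{k=0}^{J-1}\mathbb E\,G(W^k,H^{k+1})\le\varepsilon^2 .
$$

It uses $2J=O(L\Delta/\varepsilon^2)$ gradient evaluations per client, and its number of rounds is

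$$
O\Big(\frac bm+\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\min\{b,\ \kappa^3\Gamma\sqrt b\}}m\Big)\Big). \tag{4}
$$

**Proof:** See Appendix B.

Stopping at a uniformly random $k$ gives one point at which both blocks are nearly stationary. The condition $\varepsilon\le\zeta$ is harmless, because $\zeta$ can be enlarged.

When $B=P$, the server polls all clients over $\lceil P/m\rceil$ rounds. This can be avoided: the proof is unchanged if $P$ is replaced by $\infty$ in the definitions of $b$ and $B$.

**Corollary 1.** In the setting of Theorem 1, using only the random sampling rule of [1], FedMTree reaches expected gap $\varepsilon^2$ in

$$
O\Big(\frac{L\Delta}{\varepsilon^2}+\frac{\zeta^2}{m\varepsilon^2}+\frac{\kappa^3(L+\zeta/r)\,\Delta\zeta}{m\varepsilon^3}\Big)
$$

rounds, for every $P$.

This is the rate $1/S+(mS)^{-2/3}$. It has no logarithmic factor, although Lemma 1 does.

**Remark 1.** The floor in [1] cannot be removed by a better analysis of FedMAvg. Take equal weights, $g=\zeta/(4\sqrt m)$, $\mathcal W=[0,g/L]$ and $F_p=(g\pm\zeta)W$, with each sign used by half of the clients. By the Paley–Zygmund inequality and symmetry, the sampled signs have mean at most $-1/(2\sqrt m)$ with probability at least $3/32$. For any constant step parameter $d\ge L$, the next server iterate is then at least $g/d$. Its gap $G_d$, which is the measure used in [1], equals $\zeta^2/(16m)$.

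## IV. A Matching Lower Bound

**Theorem 2.** There are absolute constants $c_0,C_0>0$ with the following property. Let $b\ge C_0$, $L\Delta\ge C_0\varepsilon^2$, $1\le m\le P$ and $r\in(0,\infty]$. For every PCC protocol with at most $c_0S_\star$ rounds, there is an instance satisfying Assumptions 1–3 on which the output obeys

$$
\Pr\{G(W,H)\le\varepsilon^2\}\le 1/10 .
$$

The instance has equal weights and $(r,2)$-thick constraint sets. These are compact when $r<\infty$.

**Proof:** See Appendix C.

By Markov's inequality, Theorem 1 with accuracy $\varepsilon/2$ succeeds with probability at least $3/4$. The minimax number of rounds over $(r,2)$-thick sets is therefore $\Theta(S_\star)$. Three regimes stand out.

1. **Many clients and thick sets.** If $P\ge\zeta^2/\varepsilon^2$ and $r\ge\zeta/L$, the last term of (1) is of order $L\Delta\zeta/(m\varepsilon^3)$. This is the order attained for jointly smooth problems.
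2. **Many clients and thin sets.** For $\varepsilon/L\le r\le\zeta/L$, that term grows to $\Delta\zeta^2/(mr\varepsilon^3)$. For $r\le\varepsilon/L$ it is $L\Delta\zeta^2/(m\varepsilon^4)$, and variance reduction gains nothing.
3. **Few clients.** If $P<\zeta^2/\varepsilon^2$ and $r=\infty$, the participation factor is
$$1+\frac1m\min\Big\{P,\ \sqrt P\,\log_2\frac{2\zeta}{\sqrt P\,\varepsilon}\Big\}.$$
So the single-block factor $1+\sqrt P/m$ is not attainable in general, even without constraints.

**Remark 2.** The hard instances can be written as rank-one MF problems with a general loss. If $W=(x;1)$ and $H_p=(h^\top,1)$, then $WH_p$ contains both $x$ and $h$, so any function of $(x,h)$ is a function of $WH_p$. Theorem 2 concerns the class defined by Assumptions 1–3, in high dimension. It makes no claim about the least-squares loss alone or about a fixed dimension.

## V. Conclusion

Blockwise smoothness and bounded heterogeneity already suffice for variance reduction in FedMF. The error floor of FedMAvg can be replaced by the round complexity (1), and no protocol does better in order. Stochastic local gradients, clients that stay idle when not sampled, and the sharp dependence on $\kappa$ are not treated here.

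## Appendix A: Proof of Lemma 1

**A planar estimate.** Let $f\in C^1([0,r']^2)$. Suppose that $\partial_xf$ is $\ell$-Lipschitz in $x$, that $\partial_yf$ is $\ell$-Lipschitz in $y$, and that $|\partial_xf(x,y)-\partial_xf(x,0)|\le\Omega$. We claim that for $0<t\le r'$,

$$
|\partial_xf(0,t)-\partial_xf(0,0)|\le t\Big[\ell\Big(1+\frac32\log_2\frac{r'}t\Big)+\frac{2\Omega}{r'}\Big]. \tag{5}
$$

Put

$$
M(s,t)=\frac{f(s,t)-f(s,0)-f(0,t)+f(0,0)}{st}.
$$

A second difference of $f$ with step $s$ in a single variable is at most $\ell s^2$ in absolute value. The quantity $M(2s,t)-M(s,t)$ is the difference of two such second differences, divided by $2st$. Hence

$$
|M(2s,t)-M(s,t)|\le\ell s/t,\qquad |M(s,2t)-M(s,t)|\le\ell t/s,
$$

where the second bound follows by symmetry. Together they give $|M(2s,2s)-M(s,s)|\le3\ell/2$.

Starting from $t$, double $\lfloor\log_2(r'/t)\rfloor$ times to reach some $s\in(r'/2,r']$. There $|M(s,s)|\le\Omega/s\le2\Omega/r'$. Finally,

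$$
tM(t,t)=\frac1t\int_0^t\big[\partial_xf(x,t)-\partial_xf(x,0)\big]dx
$$

differs from $\partial_xf(0,t)-\partial_xf(0,0)$ by at most $\ell t$. This proves (5).

**Reduction to planes.** Fix a client $p'\ne p$ and a feasible $H_{p'}$. By Assumption 3, every value of $\nabla_WF_p(W,\cdot)$ lies within $2\zeta$ of $\nabla_WF_{p'}(W,H_{p'})$. So the difference

$$
E=\nabla_WF_p(W,H_p')-\nabla_WF_p(W,H_p)
$$

always satisfies $\|E\|\le4\zeta$.

Let $r'=\min\{r,\zeta/L\}$ and $t=\|H_p'-H_p\|$, and suppose first that $0<t\le r'$. By thickness at $H_p$, write $(H_p'-H_p)/t=v_+-v_-$. Then $H_p+tv_+=H_p'+tv_-$. Both segments $H_p+[0,r']v_+$ and $H_p'+[0,r']v_-$ are feasible, because

$$
H_p'+r'v_-=\frac t{r'}(H_p+r'v_+)+\Big(1-\frac t{r'}\Big)(H_p+r'v_-).
$$

Likewise, write a unit direction at $W$ as $u=u_+-u_-$. Apply (5) to the four functions

$$
F_p(W+xu_\pm,\ H_p+yv_+),\qquad F_p(W+xu_\pm,\ H_p'+yv_-),
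$$

with $\ell=\kappa^2L$ and $\Omega=4\kappa\zeta$. The four differences on the left of (5) add up, with signs, to $\langle u,E\rangle$. Since $\zeta/r'\le L+\zeta/r$, we get

$$
\|E\|\le\kappa^2Lt\Big(36+6\log_2^+\frac\zeta{Lt}+\frac{32\zeta}{Lr}\Big). \tag{6}
$$

For $t>r'$, (6) follows from $\|E\|\le4\zeta\le 4\zeta t/r'$.

If $t\ge t_0$, the lemma follows directly from (6). If $t<t_0$, use in addition $t\log_2(t_0/t)\le t_0$. ∎

## Appendix B: Proof of Theorem 1

Write $\|H\|_\omega^2=\sum_p\omega_p\|H_p\|^2$ and $e_k=g^k-\nabla_WF(W^k,H^{k+1})$. Define

$$
\mathcal D=L^2\sum_{k<J}\mathbb E\big[\|W^{k+1}-W^k\|^2+\|H^{k+1}-H^k\|_\omega^2\big],\qquad \mathcal E=\sum_{k<J}\mathbb E\|e_k\|^2 .
$$

Both are finite, since there are finitely many sample paths.

**Descent in the two blocks.** The descent lemma and the optimality condition of the projection give

$$
F(W^k,H^{k+1})\le F(W^k,H^k)-\frac L2\|H^{k+1}-H^k\|_\omega^2 .
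$$

For $d_k=W^{k+1}-W^k$, the projection gives $\langle g^k,d_k\rangle\le-2L\|d_k\|^2$. Therefore

$$
F(W^{k+1},H^{k+1})-F(W^k,H^{k+1})\le-\frac{3L}2\|d_k\|^2-\langle e_k,d_k\rangle\le-\frac L2\|d_k\|^2+\frac{\|e_k\|^2}{4L}.
$$

Summing over $k$ and using $L\Delta\le J\delta^2$, we obtain

$$
\mathcal D\le2J\delta^2+\mathcal E/2 . \tag{7}
$$

**Error of the estimator.** If $2^n$ divides $k$, then $\mathbb E\|e_k\|^2\le\delta^2$ by the choice of $B$.

Otherwise, let $k$ have level $i$ and parent $k'$. Then $e_k=e_{k'}+\xi_k$, where $\xi_k$ has mean zero given all earlier samples. So $\mathbb E\|e_k\|^2=\mathbb E\|e_{k'}\|^2+\mathbb E\|\xi_k\|^2$. By Assumption 2 and Lemma 1 with $t_0=2^i\delta/L$,

$$
\begin{aligned}
\mathbb E\|\xi_k\|^2&\le\frac1{a_i}\,\mathbb E\sum_p\omega_p\|g_p^k-g_p^{k'}\|^2\\
&\le\frac{2\mu_i^2}{a_i}\,\mathbb E\big[L^2\|W^k-W^{k'}\|^2+L^2\|H^{k+1}-H^{k'+1}\|_\omega^2+4^i\delta^2\big].
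\end{aligned}
$$

Each displacement here is a sum of $2^i$ consecutive increments. Different indices of level $i$ use disjoint increments, and there are at most $J/2^i$ such indices. By Cauchy–Schwarz,

$$
\sum_{k\text{ of level }i}\mathbb E\|\xi_k\|^2\le\frac{2\cdot2^i\mu_i^2}{a_i}(\mathcal D+J\delta^2).
$$

The term $\xi_k$ enters only $e_k,\dots,e_{k+2^i-1}$. Since $\sum_{l\ge1}1/(2l^2)<1$, the choice of $a_i$ gives

$$
\mathcal E\le J\delta^2+\sum_{i<n}\frac{2\cdot4^i\mu_i^2}{a_i}(\mathcal D+J\delta^2)\le2J\delta^2+\mathcal D . \tag{8}
$$

Together, (7) and (8) give $\mathcal D\le6J\delta^2$ and $\mathcal E\le8J\delta^2$.

**The stationarity gap.** By nonexpansiveness of the projection and Assumption 2, the $H$-part of $G(W^k,H^{k+1})$ is at most $4L^2\|H^{k+1}-H^k\|_\omega^2$. By (3) and nonexpansiveness, the $W$-part is at most $(2L\|d_k\|+\|e_k\|)^2$. Hence

$$
\sum_{k<J}\mathbb E\,G(W^k,H^{k+1})\le8\mathcal D+2\mathcal E\le64J\delta^2=J\varepsilon^2 .
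$$

**The number of rounds.** The algorithm uses at most

$$
J+\frac Bm+\frac Jm\Big(\frac B{2^n}+\sum_{i<n}\frac{a_i}{2^i}\Big) \tag{9}
$$

rounds, and $B\le65b$. Put $\hat\Gamma=\kappa^3\Gamma$.

If $n=0$, then $\sqrt b<2\hat\Gamma$. The bracket in (9) equals $B=O(\min\{b,\hat\Gamma\sqrt b\})$.

If $n\ge1$, then $\sqrt b/(2\hat\Gamma)<2^n\le\sqrt b/\hat\Gamma$, and so

$$
\log_2^+\frac\zeta{2^i\delta}\le(n-i)+3+\log_2\hat\Gamma+\Gamma .
$$

Since $\kappa^2\log_2\hat\Gamma\le4\hat\Gamma$, this gives $\mu_i\le C\hat\Gamma(n-i)$. Consequently

$$
\sum_{i<n}\frac{a_i}{2^i}\le2+C\hat\Gamma^22^n\sum_{l\ge1}l^42^{-l}=O(\hat\Gamma\sqrt b).
$$

Also $B/2^n=O(\hat\Gamma\sqrt b)$ and $\hat\Gamma\sqrt b\le b$. In both cases (9) gives (4). ∎

## Appendix C: Proof of Theorem 2

The instance is a chain of $T$ links. In link $j$, the shared variable pulls the private variables toward a hidden direction $v_j$. Each client then sees a noisy copy of a second direction $u_j$. The next link opens only when a query aligns with $u_j$, which requires many uploads.

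### Construction

Fix an integer $\nu\ge1$ and put $\sigma=36\sqrt\nu$. Assume $\sigma\le\sqrt P/50$. Let $D=N^2$, where $N$ will tend to infinity with all other parameters fixed.

For $j\le T$ and $p\le P$, draw independent matrices $U_j,Z_{pj}\in\mathbb R^{D\times N}$ with i.i.d. $\mathcal N(0,1/D)$ entries. Set $Y_{pj}=U_j+\sigma Z_{pj}$. Let $U$ and $Y_p$ be the corresponding block-diagonal matrices. Independently, draw $v_j$ uniformly from the unit sphere of the $j$th block of $\mathbb R^{TN}$. Put $u_j=Uv_j$ and $v_0=0$.

Let $\mathcal G$ be the event that all singular values of every matrix $[U_j,Z_{1j},\dots,Z_{Pj}]$ lie in $[0.9,1.1]$. A $D\times N'$ matrix of this kind has all singular values within $(\sqrt{N'}+t)/\sqrt D$ of $1$, with probability at least $1-2e^{-t^2/2}$ [18, Corollary 5.35]. So $\Pr(\mathcal G)\to1$.

On $\mathcal G$, with $\omega_p=1/P$, we have

$$
\Big\|\frac1P\sum_pY_ph_p\Big\|\le1.2\|h\|_\omega,\quad \|(Y_p^\top w)_p\|_\omega\le1.2\|w\|,\quad \Big\|\frac1P\sum_pY_p-U\Big\|_{\rm op}\le0.022 . \tag{10}
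$$

The second bound is the adjoint of the first.

Fix the following smooth functions.

- A radial map $\pi$, defined in every dimension, that is the identity on the ball of radius $2$. It satisfies $\|\pi\|\le3$ and $\|\pi'\|_{\rm op}\le1$, and its second derivative is bounded by an absolute constant. In dimension one it is nondecreasing.
- A gate $\varphi$ with $\varphi=0$ on $(-\infty,\frac18]$, $\varphi=1$ on $[\frac14,\infty)$ and $0\le\varphi'\le10$. Put $\psi(t)=\varphi(t/2)$.
- A nonincreasing $\vartheta$ with $\vartheta=1$ on $(-\infty,0]$, $\vartheta=0$ on $[1,\infty)$ and $|\vartheta'|\le2$.

For $q\in[200,\infty]$, define the logarithmic cutoff

$$
\chi(z)=\vartheta\big(q^{-1}\ln(\|z\|/3)\big),
$$

with $\chi(0)=1$, and with $\chi\equiv1$ if $q=\infty$. It equals $1$ for $\|z\|\le3$ and vanishes for $\|z\|\ge3e^q$. Moreover,

$$
\|z\|\,\|\nabla\chi(z)\|\le2/q\le0.01,\qquad \|z\|^2\,\|\nabla^2\chi(z)\|_{\rm op}\le C/q . \tag{11}
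$$

Set $\alpha=10^3$, $\gamma=10^{-5}$, $\varepsilon_0=10^{-6}$ and $R_0=10^{10}$. The shared variable is $x=(w,y_1,\dots,y_T)$, where $w\in\mathbb R^{TD}$ and $y_j$ lies in the $j$th block of $\mathbb R^{TN}$. The private variables are $h_p\in\mathbb R^{TN}$. Each of $w$, $y_j$ and $h_p$ is constrained to the centered ball of radius $R\in[R_0,\infty]$. The starting point is $0$.

Define

$$
s_j=\langle u_j,\pi(w)\rangle,\qquad t_j=\langle v_j,R_0\pi(y_j/R_0)\rangle,\qquad a=\sum_{j=1}^T\psi(t_j)(v_j-v_{j-1}).
$$

With the conventions $\varphi(s_0)=1$ and $\varphi(t_{T+1})=0$, let

$$
\begin{aligned}
f_0(x,h)&=\alpha\langle\pi(a),\pi(h)\rangle+5\alpha\sum_{j=1}^T\psi(t_j)+\gamma\sum_{j=1}^T\big(3+\pi(t_j)\big)\big(\varphi(s_{j-1})+\varphi(t_{j+1})\big),\\
f_p(x,h)&=\chi(w,h)\,\langle w,Y_ph\rangle+f_0(x,h),\\
V_p(x,h)&=\tfrac12\|w\|^2+\tfrac\gamma2\|y\|^2+\tfrac\alpha2\|h\|^2-f_p(x,h).
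\end{aligned}
$$

Let $f$ and $V$ be the averages of $f_p(x,h_p)$ and $V_p(x,h_p)$ over $p$.

### The Instance Belongs to the Class

**Lemma 2.** There is an absolute constant $C_1\ge\alpha$ such that, on $\mathcal G$, the losses $V_p$ satisfy Assumptions 1–3 with

$$
\Delta=C_1T,\qquad L=C_1(1+\sigma/q),\qquad \zeta=C_1\sigma\min\{e^q,R\}.
$$

*Proof.* **Initial gap.** By (10), the averaged coupling term is at most $1.2\|w\|\|h\|_\omega$. The quadratic terms dominate this. Also $f_0\le CT$ and $V(0)\le0$, which gives the first bound.

**Smoothness.** The vectors $u_j$ are orthogonal, with norms at most $1.1$. So $\sum_js_j^2\le3.3^2$. Since $\varphi'(s)\le80|s|$,

$$
\|\nabla_wf_0\|\le\Big\|\sum_j\frac{\partial f_0}{\partial s_j}u_j\Big\|\le6\gamma\cdot1.1\cdot80\cdot3.3\le0.02 . \tag{12}
$$

As a function of $(s,t,h)$, $f_0$ has a Hessian of norm at most $C$. Indeed, its first term is a composition of maps with bounded first and second derivatives. In the two sums, each summand has bounded derivatives and each variable occurs in boundedly many summands.

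Passing from $(s,t)$ to $(w,y)$ adds two chain-rule terms. The one from $s$ is bounded by (12). The one from $t$ is block diagonal, with bounded coefficients $\partial f_0/\partial t_j$. Hence $\|\nabla^2f_0\|_{\rm op}\le C$.

For the coupling $c_p=\chi\langle w,Y_ph\rangle$, we have

$$
\nabla_w^2c_p=\nabla_w\chi\,(Y_ph)^\top+Y_ph\,(\nabla_w\chi)^\top+\langle w,Y_ph\rangle\nabla_w^2\chi .
$$

By (11) and $\|Y_p\|_{\rm op}\le2\sigma$, this has norm at most $C\sigma/q$. The same holds in $h$.

**Heterogeneity.** Only $c_p$ and the first term of $f_0$ contribute to $\nabla_xV_p-\nabla_xV$. The latter has $x$-gradient of norm at most $C$. The former satisfies $\|\nabla_wc_p\|\le1.01\|Y_ph\|$, and this gradient vanishes when $\|h\|\ge3e^q$. Since $\|h\|\le R$, the third bound follows. ∎

### Stationary Points Lie at the End of the Chain

**Lemma 3.** On $\mathcal G$, every feasible point at which the losses $V_p$ have $G_\alpha\le\varepsilon_0^2$ satisfies $t_T\ge1/4$.

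*Proof.* Apply (3) to each block, with $d$ equal to the coefficient of its quadratic term. This gives

$$
\|w-\Pi(\nabla_wf)\|\le\varepsilon_0,\quad \Big\|y_j-\Pi\Big(\frac{\nabla_{y_j}f}\gamma\Big)\Big\|\le0.1,\quad \Big\|\Big(h_p-\Pi\Big(\frac{\nabla_hf_p}\alpha\Big)\Big)_p\Big\|_\omega\le\varepsilon_0 . \tag{13}
$$

**The blocks $y_j$.** We have

$$
\begin{aligned}
\frac{\partial f_0}{\partial t_j}={}&\alpha\psi'(t_j)\big[5+\langle\pi'(a)(v_j-v_{j-1}),\pi(h)\rangle\big]\\
&+\gamma\pi'(t_j)\big(\varphi(s_{j-1})+\varphi(t_{j+1})\big)+\gamma\big(3+\pi(t_{j-1})\big)\varphi'(t_j),
\end{aligned}
$$

where the last term is absent for $j=1$. The square bracket lies in $[0,10]$. So the average $\lambda_j$ of this derivative over the clients satisfies

$$
0\le\pi'(t_j)\big(\varphi(s_{j-1})+\varphi(t_{j+1})\big)\le\lambda_j/\gamma\le R_0 .
$$

By (13), $\|y_j\|\le2R_0$. Hence $t_j=\langle v_j,y_j\rangle$ and $\nabla_{y_j}f=\lambda_jv_j$, so $|t_j-\lambda_j/\gamma|\le0.1$. In particular $t_j\ge-0.1$, and either $t_j>2$ or $\pi'(t_j)=1$. We conclude that

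$$
\varphi(s_{j-1})=1\ \text{ or }\ \varphi(t_{j+1})=1\quad\Longrightarrow\quad t_j\ge0.9 . \tag{14}
$$

Thus $t_1\ge0.9$. Let $j_*$ be the largest index with $t_{j_*}\ge1/4$, and suppose that $j_*<T$. By (14) and downward induction, $t_j\ge0.9$ for all $j<j_*$. With $\theta=\psi(t_{j_*})$, the sum defining $a$ telescopes to

$$
a=(1-\theta)v_{j_*-1}+\theta v_{j_*},\qquad \|a\|\le1 .
$$

**The blocks $h_p$ and $w$.** We have $\nabla_hf_p/\alpha=\pi'(h_p)^\top a+\nabla_hc_p/\alpha$, and $\|\nabla_hc_p\|\le2\|Y_p^\top w\|$ by (11). Put

$$
\eta_p=\|h_p-\Pi(\nabla_hf_p/\alpha)\|+2\|Y_p^\top w\|/\alpha .
$$

Then $\|h_p-\pi'(h_p)^\top a\|\le\eta_p$, so $\|h_p\|\le1+\eta_p$. By (10) and (13), $\|\eta\|_\omega\le\varepsilon_0+0.0024\|w\|$.

Write $\chi_p=\chi(w,h_p)$. By (10)–(12),

$$
\Big\|\nabla_wf-\frac1P\sum_p\chi_pY_ph_p\Big\|\le0.012\|w\|+0.02 . \tag{15}
$$

Hence $\|w\|\le\varepsilon_0+1.2(1+\|\eta\|_\omega)+0.012\|w\|+0.02$. This gives $\|w\|\le2$ and $\|\eta\|_\omega\le0.005$.

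If $\eta_p\le1$, then $\|h_p\|\le2$, so $\pi'(h_p)=I$ and $\chi_p=1$. If $\eta_p>1$, then $\|\chi_ph_p-a\|\le2+\eta_p$. In both cases $\|\chi_ph_p-a\|\le3\eta_p$. Since $Ua$ is feasible, (10), (13) and (15) give

$$
\|w-Ua\|\le\varepsilon_0+1.2\cdot0.015+0.022+0.044\le0.1 .
$$

**Contradiction.** If $a$ has coefficient at least $1/2$ on $v_i$ with $i\ge1$, then $s_i\ge0.81/2-0.11>1/4$. By (14), $t_{i+1}\ge0.9$.

If $\theta\ge1/2$, take $i=j_*$. This contradicts the maximality of $j_*$. If $\theta<1/2$, then $j_*\ge2$, and $i=j_*-1$ gives $\theta=1$, again a contradiction. ∎

### Each Link Costs Many Uploads

**Lemma 4.** Let $T\ge2$ and $\tau=\lceil\nu/m\rceil$. For any protocol, with probability tending to $1$ as $N\to\infty$, every query in the first $(T-1)\tau$ rounds has $t_T\le1/8$.

*Proof.* The number of possible upload schedules does not depend on $N$. By a union bound, we may fix a deterministic schedule. The number of queries is at most $n_0=PQT\tau$, which also does not depend on $N$.

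Call a query *$j$-quiet* if $s_i\le1/8$ for all $i\ge j$ and $t_i\le1/8$ for all $i>j$. Obtain $f_0^{(j)}$ from $f_0$ by setting to zero the gates $\varphi,\psi$ of these variables. It depends only on $v_1,\dots,v_j$ and $u_1,\dots,u_{j-1}$. At a $j$-quiet query, it has the same value and gradient as $f_0$.

Split the rounds into epochs of length $\tau$. Consider the *truncated run*, which uses $f_0^{(j)}$ in epoch $j$. If all its queries in each epoch $j$ are $j$-quiet, it coincides with the true run, by induction on the queries. It therefore suffices to show that one fixed query in epoch $j$ of the truncated run is $j$-quiet with probability tending to $1$.

**Later links.** For $i>j$, the vector $v_i$ is independent of the query and the matrices jointly. Conditionally on them, $t_i$ and $s_i$ have second moments at most $9R_0^2/N$ and $9\|U_i\|_{\rm op}^2/N$. Both variables tend to $0$ in probability.

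**Information gathered before epoch $j$.** Let $\mathcal F$ be generated by:

- the seed, all $v_i$ with $i\ne j$, and all matrices of the blocks $i\ne j$;
- the products $A^\top w^{(j)}$ and $Ah^{(j)}$, for every $A\in\{U_j,Z_{1j},\dots,Z_{Pj}\}$ and every query before epoch $j$. Here $w^{(j)},h^{(j)}$ are the $j$th blocks of that query.

These data determine the run before epoch $j$. The vector $v_j$ is independent of $\mathcal F$ and the matrices jointly.

Let $\Pi_1$ and $\Pi_2$ project onto the spans of those $w^{(j)}$ and $h^{(j)}$. Both have rank at most $n_0$. Put

$$
A^\perp=(I-\Pi_1)A(I-\Pi_2),\qquad A^\parallel=A-A^\perp .
$$

Each query is a function of the data revealed before it, and it reveals the same linear measurements of every $A$. Orthogonal components of an isotropic Gaussian are independent. By induction on the queries, the following holds given $\mathcal F$: the $A^\parallel$ are known, and the $A^\perp$ are independent centered isotropic Gaussians of variance $1/D$ on their common subspace.

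Identify $v_j$ with its nonzero block. We have $\|U_j^\parallel\|^2\le2n_0\|U_j\|_{\rm op}^2$. Averaging over $v_j$ gives $\mathbb E_{v_j}\|U_j^\parallel v_j\|^2\le2n_0\|U_j\|_{\rm op}^2/N$. So $\|U_j^\parallel v_j\|\to0$ in probability.

**Information gathered in epoch $j$.** Let $\mathcal I$ consist of the querying client and the clients that uploaded earlier in this epoch. Then $|\mathcal I|\le(\tau-1)m+1\le\nu$. Clients hear from one another only through uploads. So the query is a function of $\mathcal F$, $v_j$ and $(Y_{pj}^\perp)_{p\in\mathcal I}$.

Condition on $\mathcal F$ and $v_j$, and write

$$
U_j^\perp=\hat U+\tilde U,\qquad \hat U=\frac1{|\mathcal I|+\sigma^2}\sum_{p\in\mathcal I}Y_{pj}^\perp .
$$

The Gaussian matrix $\tilde U$ is uncorrelated with each $Y_{pj}^\perp$ for $p\in\mathcal I$. It is therefore independent of the query. Its covariance is at most $I/D$, and that of $\hat U$ is at most $\nu I/(\sigma^2D)$.

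It follows that $\langle\pi(w)^{(j)},\tilde Uv_j\rangle$ has second moment at most $9/D$. Also, $\|\hat Uv_j\|^2$ has mean at most $\nu/\sigma^2$ and variance at most $2\nu^2/(\sigma^4D)$. By Chebyshev's inequality, it is at most $2\nu/\sigma^2$ with probability tending to $1$. Therefore

$$
s_j\le3\|U_j^\parallel v_j\|+3\|\hat Uv_j\|+\langle\pi(w)^{(j)},\tilde Uv_j\rangle\le\frac{3\sqrt2}{36}+o_{\Pr}(1).
$$

Since $3\sqrt2/36<1/8$, the query is $j$-quiet with probability tending to $1$. ∎

### Completion of the Proof

Choose an absolute $c_1>0$ so small that every integer $1\le\nu\le c_1b$ satisfies

$$
C_1e^{200}\sigma\le\varepsilon_0\sqrt b . \tag{16}
$$

This implies $\sigma\le\sqrt P/50$. Take $C_0\ge\max\{1/c_1,11\}$, and fix such a $\nu$.

**Scaling.** For $\ell>0$, set

$$
\rho=\frac\varepsilon{\varepsilon_0\ell},\quad R=\max\Big\{R_0,\frac r\rho\Big\},\quad T=\Big\lfloor\frac\Delta{C_1\ell\rho^2}\Big\rfloor,\quad F_p(W,H_p)=\ell\rho^2V_p\Big(\frac W\rho,\frac{H_p}\rho\Big).
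$$

Scale the constraint sets by $\rho$. They become products of balls of radius at least $r$, so they are $(r,2)$-thick. By Lemma 2, Assumptions 1–3 hold on $\mathcal G$ provided that

$$
C_1\ell(1+\sigma/q)\le L,\qquad C_1\sigma\min\{e^q,R\}\,\ell\rho\le\zeta .
$$

By (16), $R_0\le e^{200}$ and $\sqrt b\,\varepsilon\le\zeta$, both of the following choices meet these conditions:

$$
\text{(A)}\quad q=200+\ln\frac\zeta{\sqrt b\,\varepsilon},\qquad \ell=\frac L{C_1(1+\sigma/q)};
$$

$$
\text{(B)}\quad q=\infty,\qquad \ell=\frac1{C_1}\min\Big\{L,\frac\zeta{\sigma r}\Big\}\qquad(r<\infty).
$$

Take the choice with the larger $\ell$. Then $\ell\ge cL\min\{1,\Gamma/\sqrt\nu\}$.

Suppose that $T\ge2$ and that the protocol uses $S<(T-1)\tau$ rounds. Since $\alpha\ell\le L$, (3) shows that $G\le\varepsilon^2$ implies $G_\alpha\le\varepsilon_0^2$ for the unscaled instance. By Lemma 3, success on $\mathcal G$ then requires $t_T\ge1/4$.

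The server's output can be broadcast and queried in round $S+1$. By Lemma 4, the success probability therefore tends to $0$. For large $N$, some fixed instance in $\mathcal G$ has success probability at most $1/10$.

**Short chains.** We also need that $\tau$ rounds are necessary whatever the value of $T$. Let $u,z_1,\dots,z_P$ be independent $\mathcal N(0,I/D)$ vectors in $\mathbb R^D$. Set

$$
\rho=4\varepsilon/L,\qquad F_p=\tfrac L2\|W-\rho(u+\sigma z_p)\|^2 .
$$

Use centered balls of radius $\max\{r,2\rho\}$ as constraints, and start at $0$.

As $D\to\infty$, the singular values of $[u,z_1,\dots,z_P]$ lie in $[0.9,1.1]$ with probability tending to $1$. Then the initial gap is at most $11\varepsilon^2/L\le\Delta$, and the heterogeneity is at most $9\sigma\varepsilon\le\zeta$.

The unconstrained minimizer is feasible, so $G\le\varepsilon^2$ forces $\|W/\rho-u\|\le0.28$. This gives $\langle u,\pi(W/\rho)\rangle\ge1/2$. If $S<\tau$, however, fewer than $\nu$ clients upload. The last step in the proof of Lemma 4, with a single column and no earlier queries, then bounds this inner product by $1/8$ with probability tending to $1$.

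**Choice of $\nu$.** For each admissible $\nu$, a protocol fails on some instance unless

$$
S\ge\max\{T-1,1\}\Big\lceil\frac\nu m\Big\rceil\ge c\Big(1+\frac{L\Delta}{\varepsilon^2}\min\Big\{1,\frac\Gamma{\sqrt\nu}\Big\}\Big)\Big\lceil\frac\nu m\Big\rceil .
$$

Taking $\nu=1$ gives the term $L\Delta/\varepsilon^2$ of (1). Taking $\nu=\lfloor c_1b\rfloor$ gives the other two terms. The larger of these two bounds exceeds $c_0S_\star$ for a small absolute $c_0$. ∎
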